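# A Small Weight Mean Provably Breaks Batch Normalization: Sharp Threshold and Rank Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization prevents rank collapse in deep random networks whose weights are symmetric around zero, and experiments show that nonnegative weights destroy this effect. We ask how large a mean the weights may have. For linear batch-normalized networks of width $d$ with i.i.d. $\mathcal N(\mu,1)$ weights, we prove that the representations collapse to rank one when $d\mu^2$ exceeds $\log d+\log(4/\pi)+\gamma_E+o(1)$, where $\gamma_E$ is Euler's constant, and that they do not collapse below this value. We also find the rank on the way to collapse. When $1\ll d\mu^2\le\log d-\log\log d$, it is $(1+o(1))\sqrt{2\pi d}\,e^{-d\mu^2/2}$, and the remaining singular values decay exponentially with depth. This rank is sustained by a vanishing fraction of the neurons, namely those whose pre-activations nearly cancel. Neither result needs an ergodicity assumption.

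## 1 Introduction and related work

A long product of independent Gaussian matrices is close to rank one after rescaling [3], so a deep random linear network maps all inputs to nearly the same line. Daneshmand, Kohler, Bach, Hofmann and Lucchi [7] showed that batch normalization (BN) [9] prevents this. They consider residual linear networks of width $d$ with a small residual branch and symmetric weights, and prove that the soft rank, averaged over depth, is $\Omega(\sqrt d)$. Their proof assumes a unique invariant distribution and a width-independent bound on an associated regularity constant.

Other work describes the representations more closely. Yang et al. [13] treat infinite width. At finite width, Daneshmand, Joudaki and Bach [6] prove near-orthogonality assuming a lower bound on the smallest singular value, and Joudaki et al. [10] prove concentration around the mean-field prediction assuming geometric ergodicity. Meterez et al. [11] obtain exact orthogonalization for Haar orthogonal weights. Nachum et al. [12] study centering and ReLU, and Everett [8] studies a collapse caused by uncentered *activations* in residual blocks. In all these analyses the weights are centered.

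One experiment in [7] suggests that this matters. Shifting the uniform initialization so that all weights are nonnegative makes BN lose much of its effect on both the rank and training. That shift is $\sqrt3$ standard deviations, which leaves a natural question:

> *How large a weight mean does BN tolerate, and what happens to the rank before it fails?*

To our knowledge this question has not been studied.

### 1.1 On weight means and nearly silent neurons

Let the weights have mean $\mu$ and variance one, and put $\beta=|\mu|\sqrt d$. There are two obvious guesses for the threshold. At $\beta$ of order one, the weight matrices acquire an outlying singular value. At $\beta=\sqrt{2\log d}$, all their row sums acquire the same sign. The true threshold lies between the two, at $\beta\approx\sqrt{\log d}$.

Here is a heuristic explanation. Suppose the neurons, viewed as unit vectors indexed by the batch, lie near a common line with mean squared deviation $\epsilon$, and that almost all point the same way. The pre-activation of a neuron in the next layer has a component $x\sim\mathcal N(\beta,1)$ along this line and an orthogonal component of size $\sqrt\epsilon$. After normalization, the mean squared deviation is about

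$$\mathbb E\,\frac{\epsilon}{x^2+\epsilon}\approx\frac{\epsilon}{\beta^2}+\pi\phi(\beta)\sqrt\epsilon ,$$

where $\phi$ is the standard normal density. Typical neurons give the first term, which contracts. The second comes from the nearly silent neurons with $|x|\lesssim\sqrt\epsilon$, which BN amplifies to full size.

The map has a fixed point near $\epsilon_*=\pi^2\phi(\beta)^2$, where the number of nearly silent neurons is of order $d\epsilon_*$. They behave like a narrower network inside the wide one, and we will show that they sustain rank $2\sqrt{d\epsilon_*}$. Collapse occurs when their number falls to order one.

### 1.2 Contributions

**(i)** We locate the threshold for collapse to rank one, including the additive constant in $d\mu^2$. The result holds for every batch size and every input of rank at least two (Theorem 1).

**(ii)** We determine the rank below the threshold, with matching upper and lower bounds and the leading constant (Theorem 2). By tuning the mean, one obtains every polynomial order of the rank between $1$ and $\sqrt d$.

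## 2 Background and Preliminaries

**Network description.** The input $X\in\mathbb R^{d\times N}$ holds $N$ samples. We study the network of [7] without skip connections:

$$H_{\ell+1}=\mathrm{BN}(W_\ell H_\ell),\qquad H_0=X,$$

$$\mathrm{BN}(H)=\mathrm{diag}(M(H))^{-1/2}H,\qquad M(H)=HH^\top/N .$$

Mean subtraction is omitted. In a linear network it amounts to centering $X$ once [12], so our results cover it with $X$ replaced by its centered version.

**Definition 1 (Shifted initialization).** The entries of all $W_\ell\in\mathbb R^{d\times d}$ are i.i.d. $\mathcal N(\mu,1)$. We write

$$\beta=|\mu|\sqrt d,\qquad K=\sqrt{2\pi d}\;e^{-\beta^2/2},\qquad c_*=\log(4/\pi)+\gamma_E\approx0.819 .$$

Since BN is scale invariant, $\mu$ is the ratio of the mean of a weight to its standard deviation.

**Rank notions.** Let $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$ be the eigenvalues of $M(H)/d$. They sum to one after BN. As in [7], the soft rank and the smooth lower bound on the rank are

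$$\mathrm{rank}_\tau(H)=\#\{j:\ d\lambda_j(H)\ge\tau\},\qquad r(H)=\frac{\mathrm{Tr}(M(H))^2}{\|M(H)\|_F^2}.$$

The algebraic rank of $H_\ell$ equals that of $X$ almost surely, so collapse always refers to the limit of large depth.

## 3 The weight mean determines the rank

### 3.1 Main results

**Theorem 1 (Threshold).** *For every $\eta>0$ there is $d_0$ such that the following holds for all $d\ge d_0$ and all inputs with $\mathrm{rank}(X)\ge2$.*

*(a) If $d\mu^2\ge\log d+c_*+\eta$, then almost surely*
$$\limsup_{\ell\to\infty}\frac1\ell\log\lambda_2(H_\ell)\le-\frac\eta2 .$$

*(b) If $d\mu^2\le\log d+c_*-\eta$, then $\sup_\ell\mathbb E\,\lambda_2(H_\ell)^{-s}<\infty$ for some $s>0$.*

In case (a) the representations collapse exponentially fast. In case (b) the second singular value stays away from zero in probability, uniformly in depth. In terms of $K$, the transition occurs at $K=\pi e^{-\gamma_E/2}/\sqrt2\approx1.66$. When $K$ is large, it is the rank itself.

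**Theorem 2 (Rank law).** *For all $\eta\in(0,1)$ and $\tau>0$ there is $C$ with the following property. If*
$$C\le d\mu^2\le\log d-\log\log d\qquad\text{and}\qquad\mathrm{rank}(X)\ge K,$$
*then almost surely:*

*(a) $\lambda_j(H_\ell)\to0$ exponentially in $\ell$ for every $j\ge(1+\eta)K$;*

*(b) $\mathrm{rank}_\tau(H_\ell)\ge(1-\eta)K$ on a set of layers of lower density at least $1-\eta$;*

*(c) $\limsup_{L\to\infty}\frac1L\sum_{\ell=1}^Lr(H_\ell)\le1+\eta$.*

In particular, as $d\mu^2\to\infty$ in this range, every limit point of $\frac1L\sum_{\ell\le L}\mathrm{rank}_\tau(H_\ell)$ equals

$$(1+o(1))\,\sqrt{2\pi d}\;e^{-d\mu^2/2}.$$

For example, $\mu=\sqrt{a\log d/d}$ with $0<a<1$ gives rank $(1+o(1))\sqrt{2\pi}\,d^{(1-a)/2}$.

**Assumptions and scope.** The condition on $\mathrm{rank}(X)$ is needed because linear layers cannot raise the rank. We treat Gaussian weights and linear activations, with no skip connections and no numerical offset in the BN denominator. Theorem 2 does not give the rank when $d\mu^2<C$, or within about $\log\log d$ of the threshold. Theorem 1 applies in both ranges.

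### 3.2 Comparison with centered weights

The theorem of [7] is a lower bound under hypotheses on the invariant distribution, and its proof uses the sign symmetry of the weights. Theorem 2 shows that symmetry is not needed for rank of order $\sqrt d$, since this order is attained for every large fixed $\beta$. Theorem 1 shows that a mean of about $\sqrt{\log d/d}$ standard deviations already causes collapse. This is far below the shift used in the experiment of [7].

The lower bound in [7] passes through $r(H)$. By Theorem 2(c), that route is closed here: $r(H)$ can be close to one while the soft rank has order $\sqrt d$. We keep the idea of [7] of averaging a one-layer drift over depth, and apply it to the elementary symmetric polynomials of the non-leading eigenvalues.

Deciding collapse by the growth rate of a small transverse perturbation is the invasion criterion of stochastic persistence theory [2]. Stable laws were used to compute exponents of random matrix products by Cohen and Newman [5]. Here the weights are light-tailed, and the stable law is created by the normalization.

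# Appendix

## A Preliminaries

The letters $c,C$ denote positive constants independent of $d,\mu,N$ and the state. Replacing $W_\ell$ by $-W_\ell$ only changes signs, so we take $\mu\ge0$. We scale $X$ so that $\|X\|_F^2=dN$. All rows of all $H_\ell$ lie in the row space of $X$, which we identify with $\mathbb R^n$, where $n=\mathrm{rank}(X)$.

**One layer.** For a state $H$ put

$$m=\frac{H^\top\mathbf 1_d}{d\sqrt N},\qquad\rho=\frac{H^\top H}{dN}.$$

Then $\mathrm{Tr}\rho=1$ and $mm^\top\preceq\rho$. We work in a basis where $\rho=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. The subscript $\perp$ refers to coordinates $2,\dots,n$. Primes denote the next layer, and $\mathbb E,\mathbb P$ are conditional on the current state.

The rows of $WH/\sqrt{dN}$ are i.i.d. vectors $y_i\sim\mathcal N(\beta m,\rho)$. Write $y_i=\rho^{1/2}z_i$. Then $z_i\sim\mathcal N(b,I_n)$ with $b=\beta\rho^{-1/2}m$ and $|b|\le\beta$. We orient the basis so that $b_1\ge0$. Let $x_i$ be the first coordinate of $z_i$, and let $q_i=|y_i|^2$. Then

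$$m'=\frac1d\sum_i\frac{y_i}{|y_i|},\qquad\rho'=\rho^{1/2}A\rho^{1/2},\qquad A=\frac1d\sum_i\frac{z_iz_i^\top}{q_i}.\tag{1}$$

We write $y,z,x,q$ for a generic row. Indices $j$ refer to coordinates.

**Volumes.** Put $\epsilon=1-\lambda_1$ and $p_j=\lambda_j/\epsilon$ for $j\ge2$. For $S\subseteq\{2,\dots,n\}$ let $\lambda_S=\prod_{j\in S}\lambda_j$, $p(S)=\sum_{j\in S}p_j$ and $S^+=S\cup\{1\}$. For $0\le k\le n-1$ define

$$V_k=\sum_{|S|=k}\lambda_S,\qquad\pi_k(S)=\frac{\lambda_S}{V_k},\qquad R_k=\frac{(k+1)V_{k+1}}{\epsilon V_k}=1-\sum_S\pi_k(S)\,p(S).$$

Thus $V_1=\epsilon$ and $V_n=0$. By Newton's inequalities, $1=R_0\ge R_1\ge\dots\ge R_{n-1}=0$, and $V_{k+1}/V_k$ is nondecreasing in each $\lambda_j$. We write $A_S$ for a principal submatrix.

**Lemma 3.** *We have*
$$\lambda_1\sum_S\pi_k(S)\det A_{S^+}\ \le\ \frac{V_k'}{V_k}\ \le\ \sum_S\pi_k(S)\det A_S .$$
*This remains true if $A$ is replaced, also in the definition of $\rho'$, by any $\tilde A$ with $0\preceq\tilde A\preceq A$.*

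*Proof.* Let $e_k$ denote the $k$-th elementary symmetric polynomial, applied to the spectrum when its argument is a matrix. Cauchy interlacing gives $V_k'\le e_k(\rho'_{\perp\perp})=\sum_S\lambda_S\det A_S$. Also,
$$e_{k+1}(\rho')=\lambda_1'V_k'+V_{k+1}'\le(\mathrm{Tr}\rho')V_k'\le V_k'.$$
Expand $e_{k+1}(\rho')$ in principal minors and keep those containing the index $1$. ∎

**Lemma 4.** *Let $\Lambda=\log(d+\beta)$ and $\Theta=\log\max(\|A\|,\|A^{-1}\|)$. Then $|\log(\lambda_j'/\lambda_j)|\le\Theta$ for all $j\le n$, and $\mathbb Ee^{\Theta/8}\le e^{C\Lambda}$. Consequently, for every event $\mathcal E$,*
$$\mathbb E[\Theta\,\mathbf 1_{\mathcal E}]\le C\Lambda\big(\mathbb P(\mathcal E)+e^{-\Lambda}\big).$$

*Proof.* The first claim follows from (1). Let $Z$ have rows $z_i$, and let $\Delta_j$ be the distance from its $j$-th column to the span of the others. Since $x_i^2/d\le q_i\le|z_i|^2$ and $\mathrm{Tr}(Z^\top Z)^{-1}=\sum_j\Delta_j^{-2}$,
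$$e^\Theta\le d\,\|Z\|_F^2\Big(\sum_ix_i^{-2}+\sum_j\Delta_j^{-2}\Big).$$
Each $|x_i|$ and each $\Delta_j$ is at most $u$ with probability at most $u$. Moreover $\mathbb E\|Z\|_F^2\le d(d+\beta^2)$. Cauchy–Schwarz gives the moment bound. For the last claim, split according to whether $\Theta$ exceeds a large multiple of $\Lambda$. ∎

**Averages over depth.** For a function $F$ of the state, write

$$\mathcal DF=\mathbb E[F'-F],\qquad\langle F\rangle=\limsup_{L\to\infty}\frac1L\sum_{\ell<L}F(H_\ell).$$

If $|F'-F|$ is bounded by a deterministic multiple of $\Theta$, then Lemma 4 and the strong law for martingales give

$$F(H_L)=\sum_{\ell<L}\mathcal DF(H_\ell)+o(L)\qquad(L\to\infty).\tag{2}$$

This and all later statements about limits in depth hold almost surely.

## B Initialization consequences

A large $\beta$ makes most neurons point the same way. Put $v=1-|m|^2$ and $\bar\beta=\min(\beta,2\sqrt{\log d})$. Call a state **aligned** if $v\le\bar\beta^{-3}$. From $mm^\top\preceq\rho$ we get $|m_\perp|^2\le\epsilon\le v$. Hence

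$$\epsilon\le v,\qquad b_1^2\ge\beta^2(1-2v),\qquad|b_\perp|^2\le2v\beta^2.\tag{3}$$

**Lemma 5.** *If $d$ and $\beta$ exceed an absolute constant, then $\langle\mathbf 1_{\text{not aligned}}\rangle\le e^{-\Lambda}$.*

*Proof.* Let $u=y/|y|$ and, when $m\neq0$, let $\hat m=m/|m|$.

*Step 1: reaching $|m|\ge1/2$.* We use the identities
$$\frac1{|y|}=\int_0^\infty\frac{e^{-sq/2}}{\sqrt{2\pi s}}\,ds,\qquad\mathbb E[ye^{-sq/2}]=(I+s\rho)^{-1}\beta m\;\mathbb Ee^{-sq/2}.$$
Here $(I+s\rho)^{-1}\succeq e^{-s}I$, and $\mathbb Ee^{-sq/2}\ge e^{-s(1+\beta^2|m|^2)/2}$ by Jensen's inequality. Therefore
$$\hat m^\top\mathbb Eu\ge\frac{\beta|m|}{\sqrt{3+\beta^2|m|^2}}\ge\min\Big(\frac{\beta|m|}3,\frac34\Big).$$
If $|m|\ge s$ and $\beta\ge12$, Chebyshev's inequality now gives
$$\mathbb P\big(|m'|<\min(2s,\tfrac12)\big)\le\frac{36}{d\beta^2s^2}+\frac{16}d .$$
The sum of these bounds over the values $s=2^i(2d)^{-1/2}<1/2$, $i\ge0$, is at most $1/2$.

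From any state, $\mathbb E|m'|^2=|\mathbb Eu|^2+(1-|\mathbb Eu|^2)/d$ and $\mathbb E|m'|^4\le C(|\mathbb Eu|^4+d^{-2})$. By the Paley–Zygmund inequality, $|m'|\ge(2d)^{-1/2}$ with probability at least $c$. So from any state, the chain reaches $|m|\ge1/2$ within $C\log d$ layers with probability at least $c/2$.

*Step 2: staying aligned.* Suppose $|m|\ge1/2$. Then $\hat m^\top y\ge\beta/4$ except with probability $e^{-\beta^2/32}$. The component of $y$ orthogonal to $\hat m$ has second moment $1-\hat m^\top\rho\hat m\le v$. Hence
$$\mathbb E|u-\hat m|^2\le16v/\beta^2+4e^{-\beta^2/32}.$$
Since $v'\le\frac1d\sum_i|u_i-\hat m|^2$, Hoeffding's and Markov's inequalities show that
$$v'\le16v/\beta^2+4e^{-\beta^2/32}+d^{-1/4},$$
except with probability at most $\min(e^{-\sqrt d/8},Cd^{1/4}\beta^{-2})\le Ce^{-3\Lambda/2}$. As long as no exception occurs, $|m|$ stays above $1/2$, and the state is aligned from the second step on.

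Let $T=\lceil\Lambda^3\rceil$. From any state, the chain fails to be aligned $T$ layers later with probability at most $e^{-c\Lambda^2}+CTe^{-3\Lambda/2}\le e^{-\Lambda}$. Apply the martingale strong law along each residue class modulo $T$. ∎

We will also use an elementary estimate. If $x\sim\mathcal N(a,1)$ and $a\to\infty$, then for each fixed $\nu>0$,

$$x\text{ has density }(1+o(1))\phi(a)\text{ on }[-a^{-2},a^{-2}],\qquad\mathbb E\big[|x|^{-\nu}\mathbf 1_{|x|>a^{-2}}\big]=O(a^{-\nu}).\tag{4}$$

The second bound follows by splitting at $|x|=a/2$.

## C The threshold: proof of Theorem 1

**Lemma 6.** *Let $x_i\sim\mathcal N(a,1)$ and $\zeta_i\sim\mathcal N(a',1)$ be independent, with $a\geq0$, and put $\Sigma=\frac1d\sum_{i\le d}\zeta_i^2/x_i^2$. Suppose that, as $d\to\infty$,*
$$\sqrt d\,\phi(a)\to\theta\in[0,\infty),\qquad a'/a\to0,\qquad a'\sqrt d\,\phi(a)\to0 .$$
*Then $\Sigma$ converges in law to $4\theta^2/g^2$ with $g\sim\mathcal N(0,1)$, and $\log_+\Sigma$ is uniformly integrable.*

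*Proof.* We have $\mathbb Ee^{-s\Sigma}=(1-f(s)/d)^d$, where $f(s)=d\,\mathbb E[1-e^{-s\zeta^2/(dx^2)}]$. Use $\int_{\mathbb R}(1-e^{-u/x^2})\,dx=2\sqrt{\pi u}$ together with (4), and bound $1-e^{-u/x^2}$ by $u/x^2$ when $|x|>a^{-2}$. Uniformly in $s$, this gives
$$f(s)=(2+o(1))\sqrt{\pi sd}\,\phi(a)\,\mathbb E|\zeta|+O\big(s(1+a'^2)/a^2\big).$$
Since $\mathbb E|\zeta|=\sqrt{2/\pi}+O(|a'|)$, the Laplace transform of $\Sigma$ tends to $e^{-2\theta\sqrt{2s}}$, which is that of $4\theta^2/g^2$. Finally, $\mathbb P(\Sigma>u)\le2f(1/u)=O(u^{-1/2})$ for $u\ge1$. ∎

Since $\mathbb E\log g^2=-\gamma_E-\log2$, the limit satisfies

$$\mathbb E\log(4\theta^2/g^2)=\log(2\pi\theta^2)+c_*=\lim\,(\log d+c_*-a^2).\tag{5}$$

**Proof of Theorem 1(a).** For a standard Gaussian vector $g=(g_2,\dots,g_n)$, define
$$U=\mathbb E_g\log\sum_{j\ge2}\lambda_jg_j^2 .$$
Concavity gives $U\ge\log\epsilon-2$, and $|U'-U|\le\Theta$.

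By interlacing, $U'\le\mathbb E_g\log(g^\top\rho'_{\perp\perp}g)$. Fix $g$, and let $\zeta_i$ be the component of $z_{i\perp}$ in the direction of $\rho_{\perp\perp}^{1/2}g$. Then
$$g^\top\rho'_{\perp\perp}g=(g^\top\rho_{\perp\perp}g)\,\frac1d\sum_i\frac{\zeta_i^2}{q_i}.$$
Since $q_i\ge\lambda_1x_i^2$, we obtain
$$\mathcal DU\le-\log\lambda_1+\sup_{|a'|\le|b_\perp|}\mathbb E\log\Sigma,\qquad\text{where }a=b_1 .$$

Take any sequence of aligned states with $d\to\infty$ and $\beta^2\ge\log d+c_*+\eta$. After passing to a subsequence, there are two cases.

- If $\beta\le2\sqrt{\log d}$, then (3) gives $a'\to0$ and $a^2\ge\beta^2-o(1)$.
- If $\beta>2\sqrt{\log d}$, then (3) gives $a'/a\to0$ and $a^2\ge\beta^2/2$. Hence $\beta\sqrt d\,\phi(a)\le\beta e^{-\beta^2/8}\to0$.

In both cases Lemma 6 applies along a further subsequence, and (5) gives $\limsup\mathbb E\log\Sigma\le-\eta$. Thus $\mathcal DU\le-\eta+o(1)$ uniformly over aligned states. In every state $\mathcal DU\le C\Lambda$. By (2) and Lemma 5,
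$$\limsup_L U(H_L)/L\le(-\eta+o(1))(1-e^{-\Lambda})+C\Lambda e^{-\Lambda}\le-\eta/2 .$$
The claim follows from $\log\lambda_2\le U+2$. ∎

**Proof of Theorem 1(b).** Let $\Gamma=\max_i|z_i|^2/x_i^2$, so that $q_i\le(1+\epsilon\Gamma)x_i^2$. For $\xi\in\mathbb R^d$, let $\mathrm{var}(\xi)=\frac1d\sum_i(\xi_i-\bar\xi)^2$. Then
$$\det A_{\{1,j\}}\ge(1+\epsilon\Gamma)^{-2}\,\mathrm{var}\big((z_{ij}/x_i)_i\big).$$
Lemma 3 with $k=1$ and Jensen's inequality give
$$\mathcal D\log\epsilon\ge\log\lambda_1-2\,\mathbb E\log(1+\epsilon\Gamma)+\min_{j\ge2}\mathbb E\log\mathrm{var}\big((z_{ij}/x_i)_i\big).\tag{6}$$

Put $a=(\log d+c_*-\eta)^{1/2}\ge b_1$. Couple $x_i$ with $\tilde x_i\sim\mathcal N(a,1)$ so that $|x_i|\le|\tilde x_i|$. Anderson's inequality [1] says that the Gaussian measure of a symmetric convex set does not decrease when the mean is set to zero, or when the covariance of a centered Gaussian is decreased. Apply it conditionally on $x,\tilde x$. The variance in (6) then stochastically dominates $\Sigma^\circ=\mathrm{var}(\xi)$, where $\xi_i=\zeta_i/\tilde x_i$ and $\zeta_i\sim\mathcal N(0,1)$.

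Let $\Sigma=\frac1d\sum_i\xi_i^2\geq\Sigma^\circ$. By sign symmetry, $\mathbb E[1-\Sigma^\circ/\Sigma]=1/d$. So $\Sigma^\circ$ has the limit law in Lemma 6, with $\theta=\sqrt d\,\phi(a)>0$.

To control its lower tail, choose $i$ minimizing $|\tilde x_i|$. Given $\tilde x$, the variable $\xi_i-\bar\xi$ is centered Gaussian with variance at least $1/(4\tilde x_i^2)$. Thus $\Sigma^\circ\ge g^2/(4d\min_i\tilde x_i^2)$ for a standard normal $g$. Moreover,
$$\mathbb P\big(d\min_i\tilde x_i^2>u\big)\le e^{-\theta\sqrt u}+e^{-u/8}.$$
Indeed, $\mathbb P(|\tilde x|\le s)\ge s\phi(a)$ for $s\le2a$, and $\mathbb P(|\tilde x|>s)\le e^{-s^2/8}$ for $s>2a$. Hence $\log_-\Sigma^\circ$ is uniformly integrable, and (5) gives $\mathbb E\log\Sigma^\circ\ge\eta/2$ for large $d$.

Fix such a $d$. As in Lemma 4, $\mathbb E\Gamma^{1/8}\le e^{C\Lambda}$. So (6) gives an $\epsilon_0>0$ such that $\mathcal D\log\epsilon\ge\eta/4$ whenever $\epsilon\le\epsilon_0$. In those states, for a sufficiently small $s>0$,
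$$\mathbb E(\epsilon'/\epsilon)^{-s}\le1-s\eta/4+s^2\,\mathbb E[\Theta^2e^{s\Theta}]\le e^{-s\eta/8}.$$
In all states, therefore,
$$\mathbb E\,\epsilon'^{-s}\le e^{-s\eta/8}\epsilon^{-s}+\epsilon_0^{-s}e^{C\Lambda}.$$
Iterate this inequality and use $\lambda_2\ge\epsilon/d$. ∎

## D The rank law: proof of Theorem 2

*Proof sketch.* Put $\kappa=k/K$, and let $h_0=\mathbb E[1/q]$ be the mean gain of an infinitesimal direction. Once $R_k$ is negligible, the drift of $\log V_k$ is about
$$\kappa K\log h_0-\kappa^2-1.$$
The volumes are bounded, so taking $\kappa=1$ shows that the average of $K\log h_0$ is at most $2$. The drift is then at most $-(\kappa-1)^2$. For $\kappa>1$ this forces decay. For $\kappa<1$ it prevents the chain from staying near rank $k$. We now prove this, including the control of rare degenerate layers.

It suffices to consider a sequence of networks with $\beta\to\infty$, $\beta^2\le\log d-\log\log d$ and $n\ge K$. All $o(1)$ terms refer to this sequence. They are deterministic, and uniform over the states and indices in question. Eventually $\Lambda\le K^2\le d$. Define

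$$\epsilon_*=\pi^2\phi(\beta)^2=\frac{K^2}{4d},\qquad t=\frac\epsilon{\epsilon_*},\qquad Q=\sum_{j\ge2}p_jz_j^2,\qquad\varpi=K^{-10}+d^{-1}.$$

Then $q=\lambda_1x^2+\epsilon_*tQ$, and $K\Lambda^4\varpi\to0$. We write $|p|$ for the Euclidean norm of $p$.

In aligned states, (3) gives $\lambda_1\to1$, $b_1^2=\beta^2-o(1)$ and $|b_\perp|\to0$. By (4), for each fixed integer $\nu\ge1$ and uniformly in $s>0$,

$$\epsilon_*^{\nu-1}\,\mathbb E(\lambda_1x^2+\epsilon_*s)^{-\nu}=(I_\nu+o(1))\,s^{1/2-\nu}+o(1).\tag{7}$$

Here $I_\nu=\frac1\pi\int_{\mathbb R}(1+x^2)^{-\nu}dx$, so $I_1=1$ and $I_2=\frac12$.

### Regularity of the chain

**Definition 2.** Let $J=200$. A state is **regular** if it is aligned, $\frac16\le t\le3$ and $R_J\ge c_0$. The absolute constant $c_0$ is chosen in the proof of Lemma 8.

In a regular state $e_J(p)\ge c_0^J/J!$. Since
$$\mathbb Ee^{-sQ}\le\prod_j(1+2sp_j)^{-1/2}\le\big(1+(2s)^Je_J(p)\big)^{-1/2},$$
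we have $\mathbb EQ^{-99}\le C$.

For $\delta\ge0$ put
$$\omega=\frac1{q+\delta\epsilon_*},\qquad A^\delta=\frac1d\sum_i\omega_iz_iz_i^\top\preceq A,\qquad\bar A=\mathbb EA^\delta .$$
We use these in two settings:

- **(I)** $\delta>0$ is fixed, the state is aligned and $t\le3$. Constants may depend on $\delta$, but not on $c_0$.
- **(II)** $\delta=0$ and the state is regular.

By (7) and Cauchy–Schwarz, any function $f\ge0$ of $z_\perp$ satisfies

$$\mathbb E[\omega^\nu f]\le C\epsilon_*^{1-\nu}\|f\|_{L^2}.\tag{8}$$

This holds for each fixed $\nu$ in setting (I), and for $\nu\le30$ in setting (II).

**Lemma 7.** *In either setting, define*
$$h(\lambda)=\frac12\int_0^\infty\frac{\mathbb Ee^{-s/(2\omega)}}{1+s\lambda}\,ds,\qquad h_0=h(0)=\mathbb E\omega,\qquad h_j=h(\lambda_j).$$

*(i) $\bar A=\mathrm{diag}(0,h_2,\dots,h_n)+B$, where $B\succeq0$, $B_{11}=1+o(1)$ and $\sum_{j\ge2}B_{jj}=o(1)$.*

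*(ii) $C\ge h_0\ge h_j\ge(1-o(1))\big(t(1+2p_j)+\delta\big)^{-1/2}$ for $j\ge2$.*

*(iii) For $S\subseteq\{2,\dots,n\}$, each of $\det\bar A_S$, $\det\bar A_{S^+}$ and $\prod_{j\in S}\bar A_{jj}$ equals $(1+o(1))\prod_{j\in S}h_j$.*

*(iv) Let $T\subseteq\{1,\dots,n\}$ with $|T|\le6K$, and let $\nu\ge4$ be as in (8). Then the $L^\nu$ norm of $\|A^\delta_T-\bar A_T\|$ is at most $CK^{-1/2}\log K$.*

The proof is postponed to the end of this section.

**Lemma 8.** *$\langle\mathbf 1_{\text{not regular}}\rangle=o\big(\frac1{K\Lambda}\big)$, and $\liminf_L\frac1L\log\epsilon(H_L)\ge-o(1/K)$.*

*Proof. Step 1: an upper bound on $t'$.* By Lemma 3, $d\epsilon'\le\sum_i\epsilon Q_i/q_i$. The summands are i.i.d. and lie in $[0,1]$. In an aligned state, (7) shows that their total mean is
$$\frac{K^2}4\Big((1+o(1))\sqrt t\;\mathbb E\sqrt Q+o(t)\Big).$$
If $b_\perp=0$, then $\mathrm{Var}\,Q=2|p|^2$ and $\mathbb E(Q-1)^4\le15(\mathrm{Var}\,Q)^2$. Hence
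$$2(1-\mathbb E\sqrt Q)=\mathbb E(\sqrt Q-1)^2\ge\tfrac14(\mathbb E|Q-1|)^2\ge2c_1|p|^2$$
for an absolute $c_1\in(0,\frac12)$. The shift $b_\perp$ changes $\mathbb E\sqrt Q$ by $o(1)$. Chernoff's inequality gives, with probability at least $1-e^{-cK}$,
$$t'\le(1-c_1|p|^2)\sqrt t+o(1)(1+t).\tag{9}$$

*Step 2: lower bounds on $t'$ and $R_J'$.* Work in setting (I), and let $k\le J+1$. For $|T|\le k+1$ and $\xi=\|A^\delta_T-\bar A_T\|$, we have
$$|\det A^\delta_T-\det\bar A_T|\le C(\xi+\xi^{k+1}).$$
By Lemma 7(iv) and Minkowski's inequality, any convex combination of these errors has $L^{30}$ norm $O(K^{-1/2}\log K)$. It is therefore at most $K^{-1/8}$ with probability $1-O(K^{-10})$.

Lemmas 3 and 7(iii) now show that, with this probability, the volumes of $\rho^{1/2}A^\delta\rho^{1/2}$ are
$$(1+o(1))\,e_k(\lambda_2h_2,\dots,\lambda_nh_n),\qquad k\le J+1.$$
This matrix is dominated by $\rho'$. Taking $k=1$, and using Lemma 7(ii) and Jensen's inequality, we get
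$$t'\ge(1-o(1))\,t\,\big(t(1+2|p|^2)+\delta\big)^{-1/2}.\tag{10}$$

Let $\mathcal R(w)=(J+1)e_{J+1}(w)/e_J(w)$, which is monotone and homogeneous of degree one. If $t\ge1/6$, then $h_j\ge(1-o(1))t^{-1/2}e^{-p_j-3\delta}$. Thus
$$\epsilon'R_J'\ge(1-o(1))\,\epsilon\,t^{-1/2}e^{-3\delta}\,\mathcal R\big((p_je^{-p_j})_j\big).$$

To bound the last factor, put $w_j(s)=p_je^{-sp_j}$ for $s\in[0,1]$. Let $P_k$ be the law on $k$-sets proportional to $\prod_{j\in S}w_j$. Then
$$-\frac d{ds}\log\mathcal R(w)=\sum_jp_j\big(P_{J+1}(j\in S)-P_J(j\in S)\big)\le3\sum_jw_jP_J(j\notin S)=3\mathcal R(w)\le3R_J .$$
Combining this with (9) gives, for $\frac16\le t\le3$,
$$R_J'\ge(1-o(1))\,R_J\exp\big(c_1|p|^2-3R_J-3\delta\big).\tag{11}$$

*Step 3: counting layers.* We use the following observation. Let $|F'-F|\le C\Theta$, and let $\mathcal G$ be a set of states. Suppose that from every state in $\mathcal G$ we have $F'\le\max(F-c,0)$ with probability $1-O(\varpi)$. Lemma 4 gives
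$$\mathcal DF_+\le-c\,\mathbf 1_{F>c}+C\Lambda(\varpi+\mathbf 1_{\mathcal G^c}).$$
By (2), both $\langle\mathbf 1_{F>c}\rangle$ and $\limsup_L F_+(H_L)/L$ are then at most $C\Lambda(\varpi+\langle\mathbf 1_{\mathcal G^c}\rangle)$. We apply this three times.

1. In aligned states, (9) gives $t'\le\max(2,t/1.2)$. With $F=\log(t/2)$ and Lemma 5, we get $\langle\mathbf 1_{t>3}\rangle\le C\Lambda\varpi$.

2. In aligned states with $t\le3$, (10) with $\delta=1/10$ gives $t'\ge\min(1/5,\,1.1\,t)$. With $F=-\log(5t)$, we get $\langle\mathbf 1_{t<1/6}\rangle\le C\Lambda^2\varpi$ and $\liminf_L\frac1L\log\epsilon(H_L)\ge-C\Lambda^2\varpi$.

3. In aligned states with $\frac16\le t\le3$, use (11) with $\delta=c_1/(48J)$. Note that $R_J\ge1-\sqrt J|p|$. If $R_J\le\delta$, then $|p|^2\ge1/(4J)$ and so $R_J'\ge e^{4\delta}R_J$. Otherwise $R_J'\ge e^{-4}\delta$. Set $c_0=e^{-4}\delta/2$. With $F=\log(2c_0/R_J)$, we get $\langle\mathbf 1_{R_J<c_0}\rangle\le C\Lambda^3\varpi$.

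Both claims follow from $K\Lambda^4\varpi\to0$. ∎

Every function to which we apply (2) below has increments at most $CK\Theta$. By Lemmas 4 and 8, irregular layers contribute $o(1)$ to its average drift. We therefore write $\langle F\rangle_*$ for $\langle F\,\mathbf 1_{\text{regular}}\rangle$.

### Characterizing the change in volume

From now on, $\omega,h_0,h_j$ refer to setting (II). We write $\mathrm{err}$ for any quantity of absolute value at most $C(|t-1|+|p|)+o(1)$. Define
$$G=\log h_0+\frac1d\sum_i\Big(\frac{\omega_i}{h_0}-1\Big),\qquad\text{so that }\ \mathbb EG=\log h_0 .$$
This variable captures the fluctuation that all directions share.

**Lemma 9.** *Let the state be regular, let $1\le k\le\min(5K,n-1)$, and put $\kappa=k/K$. Then*
$$\mathcal D\log V_k\ge k\log h_0-\kappa^2-1+\mathrm{err}.\tag{12}$$
*Moreover, $\mathbb E[e^{-kG}V_k']=e^{-\psi_k}V_k$, where for an absolute $c_2\in(0,\frac12]$,*
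$$\psi_k\ge\kappa^2+1-2R_k+\mathrm{err},\tag{13}$$
$$\psi_k\ge c_2(1-R_k)-C\kappa^2-o(1).\tag{14}$$

This proof is also postponed. We first show that the error terms vanish on average.

**Lemma 10.** *$\langle|t-1|+|p|\rangle_*=o(1)$ and $\langle K\log h_0\rangle_*\le2+o(1)$.*

*Proof.* Apply (2) and (12) with $k=\lfloor K\rfloor-1$. Since $V_k\le1$,
$$\langle K\log h_0\rangle_*\le2+C\langle|t-1|+|p|\rangle_*+o(1)\le C.\tag{15}$$
By (7) and Jensen's inequality, $h_0\ge(1-o(1))t^{-1/2}$. Also $\mathbb E[Q\omega]\le(1-c_1|p|^2+o(1))t^{-1/2}$, as in Step 1 above. Hence in regular states
$$\mathcal D\log\epsilon\le\log\mathbb E[Q\omega]\le\log h_0-c_1|p|^2+o(1).$$
Together with (15) and Lemma 8, this gives $\langle|p|^2\rangle_*=o(1)$.

Next, for any fixed $\delta>0$, (9), (10) and Lemma 4 show that in regular states
$$\mathcal D|\log t|\le-\tfrac12|\log t|+|p|^2+3\delta+o(1).$$
Thus $\langle|\log t|\rangle_*\le6\delta+o(1)$. Since $\delta$ is arbitrary, the first claim follows. The second follows from (15). ∎

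### Proof of the rank law

We may assume $\eta<1/4$. It suffices to prove the theorem with constant multiples of $\eta$ in place of $\eta$.

**Proof of Theorem 2(a) and (c).** Jensen's inequality gives $\mathcal D\log V_k\le k\log h_0-\psi_k$. By (2), (13) and Lemma 10, uniformly in $k\le\min(5K,n-1)$,
$$\limsup_L\frac1L\log V_k(H_L)\le-(\kappa-1)^2+2\langle R_k\rangle_*+o(1).\tag{16}$$

If $n-1<(1+\eta)K$, there is nothing to prove in (a). Otherwise, we show by downward induction that $V_k$ decays exponentially for $(1+\eta)K\le k\le\min(5K,n-1)$.

For the largest such $k$, either $\kappa\ge4$ or $R_k=0$, so the right side of (16) is negative. For the inductive step, note that
$$\lambda_{k+1}^k\le V_k,\qquad\epsilon R_{k-1}=kV_k/V_{k-1}\le d^2\lambda_{k+1}.$$
The second bound holds because every $k$-subset of $\{2,\dots,n\}$ contains an index at least $k+1$. If $V_k$ decays exponentially, then so does $\lambda_{k+1}$. Since $\epsilon\ge\epsilon_*/6$ on regular layers, we get $\langle R_{k-1}\rangle_*=0$. Then (16) gives the decay of $V_{k-1}$, provided $k-1\ge(1+\eta)K$. This proves (a).

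Put $k_1=\min(\lceil(1+\eta)K\rceil,n-1)$. In all cases we have shown that
$$\lambda_j(H_\ell)\to0\ \text{ for }j>k_1+1,\qquad\langle R_{k_1}\rangle_*=0.\tag{17}$$
In particular, $r(H_\ell)\le2K$ for all large $\ell$. In aligned states, $r\le\lambda_1^{-2}=1+o(1)$. Lemma 5 now gives $\langle r\rangle\le1+o(1)+2K/d$, which is (c). ∎

**Proof of Theorem 2(b).** Let $\Psi$ be a function of $\lambda_2,\dots,\lambda_n$ that is nondecreasing, homogeneous of degree one, and at least a positive multiple of $\epsilon$. The multiple may depend on the network. Suppose that in regular states
$$\mathbb E[e^{-G}\Psi']\le\Psi\Big(1-\frac{F+\mathrm{err}}K\Big).$$
Then $K\mathcal D\log\Psi\le K\log h_0-F+\mathrm{err}$. By (2) and Lemmas 8 and 10,
$$\langle F\rangle_*\le2+o(1).\tag{18}$$

We apply this to two functions built from
$$g_k=(k!\,V_k)^{1/k}=\epsilon\,(R_0\cdots R_{k-1})^{1/k}.$$
For $1\le\nu\le k$, the bound $g_k\le\epsilon$ and Jensen's inequality give, respectively,
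$$g_{k+1}^\nu\ge R_k\,g_k^\nu,\qquad\mathbb E\big[(e^{-G}g_k')^\nu\big]\le e^{-\nu\psi_k/k}g_k^\nu.\tag{19}$$

*Step 1: a few eigenvalues rarely carry most of $\epsilon$.* Fix a small constant $\kappa_0\le c_2/12$, let $k_0=\lfloor\kappa_0K\rfloor$, and set
$$\Psi_0=\sum_{k=1}^{k_0-1}K^{2(k-k_0)}g_k .$$
For $k<k_0$, (14) gives $\psi_k\ge c_2/2-R_k$. Hence $e^{-\psi_k/k}\le1-c_2/(4k_0)+2R_k$. By (19) with $\nu=1$,
$$\mathbb E[e^{-G}\Psi_0']\le\Big(1-\frac{c_2}{4\kappa_0K}\Big)\Psi_0+\frac2{K^2}(\Psi_0+g_{k_0}).\tag{20}$$
Bound $\mathbb E[e^{-G}g_{k_0}']$ by (14) and (19). Then (18) applies to $\Psi=\Psi_0+g_{k_0}$ with
$$F=\frac{c_2}{4\kappa_0}(1-R_{k_0})-C\kappa_0.$$
With an absolute constant $C$, we conclude that
$$\langle1-R_{k_0}\rangle_*\le C\kappa_0.\tag{21}$$

*Step 2: the dominant volumes have $k$ close to $K$.* For a large constant $D$, put
$$\Psi_1=\Big(\sum_{k=k_0}^{k_1}D^{k-k_0}g_k^{k_0}\Big)^{1/k_0},\qquad w_k=\frac{D^{k-k_0}g_k^{k_0}}{\Psi_1^{k_0}},\qquad w_-=\sum_{k_0\le k\le(1-\eta)K}w_k .$$
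By (19), $w_{k+1}\ge DR_kw_k$. Hence $\sum_kw_kR_k\le1/D+R_{k_1}$. By (13),
$$\frac{k_0\psi_k}k\ge2\kappa_0+\kappa_0\frac{(1-\kappa)^2}\kappa-2R_k+\mathrm{err}.$$
Let $c_3=1-e^{-\kappa_0\eta^2}$. Using (19) with $\nu=k_0$, and $e^{2R}\le1+7R$ on $[0,1]$, we get
$$\mathbb E\big[(e^{-G}\Psi_1')^{k_0}\big]\le\Psi_1^{k_0}\,e^{-2\kappa_0+\mathrm{err}}\big(1-c_3w_-+7/D+7R_{k_1}\big).$$
Jensen's inequality turns this into
$$\mathbb E[e^{-G}\Psi_1']\le\Psi_1\Big(1-\frac{F+\mathrm{err}}K\Big),\qquad F=2+\frac{c_3w_--7/D-7R_{k_1}}{\kappa_0},$$
where the constant in $\mathrm{err}$ may now depend on $\kappa_0$.

Since $F\le3\le c_2/(4\kappa_0)$ and $g_{k_0}\le\Psi_1$, inequality (20) extends this bound to $\Psi=\Psi_0+\Psi_1$. From (17) and (18),
$$\langle w_-\rangle_*\le\frac7{c_3D}+o(1).\tag{22}$$

*Step 3: from volumes to eigenvalues.* Choose $\kappa_0$ small and then $D$ large, depending only on $\eta$. By (21), (22) and Lemma 8, there is a set of layers of lower density at least $1-\eta$ on which the state is regular, $R_{k_0}\ge\frac12$ and $w_-\le\frac12$. From here on, constants depend on $\eta$.

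At such a layer $g_{k_0}\ge\epsilon/2$. Also, some $k\in((1-\eta)K,k_1]$ has $w_k\ge1/(2k_1)\ge w_{k_0}/(2k_1)$. For this $k$,
$$g_k\ge(2k_1D^{k_1})^{-1/k_0}g_{k_0}\ge c\,\epsilon,\qquad\text{and so}\qquad V_k\ge(c\,\epsilon/K)^k .$$

Let $j=\lfloor(1-2\eta)K\rfloor$. By AM–GM, every $k$-set satisfies $\lambda_S\le(\epsilon/j)^j\lambda_j^{k-j}$. By (17), at all sufficiently deep layers of this kind, the sets not contained in $\{2,\dots,k_1+1\}$ contribute less than half of $V_k$. Therefore
$$(c\,\epsilon/K)^k\le2^{k_1+1}(\epsilon/j)^j\lambda_j^{k-j}.$$
Since $k-j\ge\eta K$ and $k_1\le2K$, this gives $\lambda_j\ge c'\epsilon/K$. Finally $d\epsilon\ge K^2/24$, so $d\lambda_j\ge c'K/24\ge\tau$ once $K$ is large. ∎

### Postponed proofs

**Proof of Lemma 7.** (i) Write $\omega=\frac12\int_0^\infty e^{-s/(2\omega)}ds$. After tilting by $e^{-sq/2}$, the vector $z$ is Gaussian with covariance $(I+s\rho)^{-1}$ and mean $(I+s\rho)^{-1}b$. The covariance contributes $\mathrm{diag}(h(\lambda_j))$ to $\bar A$. The mean contributes a positive semidefinite matrix whose $j$-th diagonal entry is at most $b_j^2h_0$. Let $B$ be this matrix with $h(\lambda_1)$ added to its first diagonal entry.

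By (8), $h_0\le C$, so $\sum_{j\ge2}B_{jj}\le C|b_\perp|^2=o(1)$. Also,
$$\lambda_1B_{11}=\lambda_1\mathbb E[\omega x^2]=1-\epsilon_*\mathbb E[\omega(tQ+\delta)]=1-o(1).$$

(ii) By (i) and (7),
$$h_j=(1+o(1))\,\mathbb E\big[z_j^2(tQ+\delta)^{-1/2}\big]+o(1).$$
Apply Jensen's inequality under the measure weighted by $z_j^2$, using $\mathbb Ez_j^2=1+o(1)$ and $\mathbb E[z_j^2Q]=1+2p_j+o(1)$.

(iii) We have $\det\bar A_S\ge\prod_{S}h_j$. Taking the Schur complement of the first entry gives $\det\bar A_{S^+}\ge B_{11}\prod_Sh_j$. The upper bounds follow from Hadamard's inequality, (i) and $h_j\ge c$.

(iv) We use the matrix Rosenthal inequality ([4, Appendix A], after symmetrization). For independent centered self-adjoint $k\times k$ matrices $Y_i$ and $\nu\ge2$, it gives
$$\Big(\mathbb E\Big\|\sum_iY_i\Big\|^\nu\Big)^{1/\nu}\le C_\nu\log(2k)\Big[\Big\|\sum_i\mathbb EY_i^2\Big\|^{1/2}+\Big(\sum_i\mathbb E\|Y_i\|^\nu\Big)^{1/\nu}\Big].$$
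Take $Y_i=(\omega_iz_{i,T}z_{i,T}^\top-\bar A_T)/d$. For the first coordinate use $\omega x^2\le2$, and for the others use (8). This gives
$$\Big\|\sum_i\mathbb EY_i^2\Big\|\le\frac1d\sup_{|u|=1}\mathbb E\big[\omega^2|z_T|^2(u^\top z_T)^2\big]\le\frac{CK}{d\epsilon_*}\le\frac CK,$$
$$\sum_i\mathbb E\|Y_i\|^\nu\le CK^\nu(d\epsilon_*)^{1-\nu}\le CK^{2-\nu}.$$
Since $\nu\ge4$, both terms in the bracket are $O(K^{-1/2})$. ∎

**Proof of Lemma 9.** We have $\|tQ-1\|_{L^4}=\mathrm{err}$, and $\mathbb EQ^{-99}\le C$. So (7) gives, for functions $f$ of $z_\perp$,
$$\mathbb E[\omega f]=\mathbb Ef+\mathrm{err}\,\|f\|_{L^2},\qquad\epsilon_*\mathbb E[\omega^2f]=\tfrac12\mathbb Ef+\mathrm{err}\,\|f\|_{L^2}.\tag{23}$$
It also gives $\epsilon_*\mathbb E\omega^2\ge c$. From the integral defining $h$, and Cauchy–Schwarz for the lower bound,
$$\frac{2\lambda(\mathbb E\omega^2)^2}{\mathbb E\omega^2+4\lambda\,\mathbb E\omega^3}\le h_0-h(\lambda)\le2\lambda\,\mathbb E\omega^2 .$$
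Insert $\lambda_j=\epsilon_*tp_j$, and use (8), (23) and $c\le h_j\le h_0\le C$. For a suitable $c_2\in(0,\frac12]$ we obtain
$$\log(h_j/h_0)=-p_j(1+\mathrm{err}),\qquad\log(h_j/h_0)\le-2c_2p_j.\tag{24}$$

*Lower bound.* By Lemma 3 and Jensen's inequality, it suffices to bound $\mathbb E\log\det A_T$ from below for each $T=S^+$ with $|S|=k$. Lemma 7(iii) and (24) give
$$\log\det\bar A_T\ge k\log h_0-1+\mathrm{err}.$$
By Lemma 7(i), $\bar A_T$ is within $o(1)$ of $\mathrm{diag}(1,(h_j)_{j\in S})$ in operator norm. Thus $\|\bar A_T^{-1}\|=1+\mathrm{err}$.

Put $\Xi=\bar A_T^{-1/2}A_T\bar A_T^{-1/2}-I$. Then $\mathbb E\Xi=0$, and (23) gives
$$\mathbb E\,\mathrm{Tr}\,\Xi^2\le\frac{1+\mathrm{err}}d\,\mathbb E\big(2+\omega|z_S|^2\big)^2=2\kappa^2+\mathrm{err}.$$
By Lemma 7(iv), $\|\Xi\|\le K^{-1/8}$ except with probability at most $K^{-10}$. When this bound holds,
$$\log\det(I+\Xi)\ge\mathrm{Tr}\,\Xi-\big(\tfrac12+K^{-1/8}\big)\mathrm{Tr}\,\Xi^2 .$$
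The exceptional event contributes $O(K^{-4})$ to $\mathbb E|\mathrm{Tr}\,\Xi|$ by Cauchy–Schwarz. It contributes $O(K\Lambda\varpi)$ to $\mathbb E|\log\det(I+\Xi)|$ by Lemma 4. Hence $\mathbb E\log\det(I+\Xi)\ge-\kappa^2+\mathrm{err}$, which proves (12).

*Upper bounds.* Let $Y_i=\frac kd(\omega_i/h_0-1)$, so that $kG=k\log h_0+\sum_iY_i$. These variables are centered and at least $-k/d$. Therefore
$$0\le d\log\mathbb Ee^{-Y}\le\frac d2e^{k/d}\,\mathbb EY^2\le\kappa^2(1+\mathrm{err}).$$

For i.i.d. vectors $\xi_1,\dots,\xi_k\in\mathbb R^k$, expanding the determinant gives the classical identity $\mathbb E\det(\xi_1,\dots,\xi_k)^2=k!\det\mathbb E[\xi_1\xi_1^\top]$. Combined with the Cauchy–Binet formula and Hadamard's inequality, it yields
$$\mathbb E\big[e^{-\sum_iY_i}\det A_S\big]=\binom dk\frac{k!}{d^k}(\mathbb Ee^{-Y})^{d-k}\det\mathbb E\big[\omega e^{-Y}z_Sz_S^\top\big]\le e^{\kappa^2(1+\mathrm{err})}\prod_{j\in S}\mathbb E[\omega e^{-Y}z_j^2].$$
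Next use $e^{-u}\le1-u+u^2/2$ for $u\ge0$. By (8), (23) and $k/d=o(k/K^2)$,
$$\mathbb E[\omega e^{-Y}z_j^2]\le e^{k/d}\Big(\bar A_{jj}-\frac k{dh_0}\mathbb E[\omega^2z_j^2]+\frac{Ck^2}{K^4}\Big)\le\bar A_{jj}\exp\Big(-\frac{2k}{K^2}(1+\mathrm{err})\Big).$$
Lemmas 3 and 7(iii) now give
$$e^{-\psi_k}\le e^{-\kappa^2(1+\mathrm{err})+o(1)}\sum_S\pi_k(S)\prod_{j\in S}\frac{h_j}{h_0}.$$

The first estimate in (24), with $e^{-u}\le e^{-1}(1+2(1-u))$ on $[0,1]$, bounds the sum by $e^{-1+2R_k+\mathrm{err}}$. This proves (13). The second estimate in (24), with $e^{-u}\le1-u/2$ on $[0,1]$, bounds it by $1-c_2(1-R_k)$. This proves (14). ∎
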